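# Separation of Distributions by Anisotropic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-sample statistic of Cheng, Cloninger and Coifman compares distributions through Gaussian bins whose covariance $\Sigma_r$ depends on the center $r$. We ask whether two different distributions can have the same mass in every bin. For an arbitrary continuous, uniformly elliptic covariance field, this is impossible if the distributions are compactly supported. Quantitatively, at Wasserstein distance $\delta$, some bin within distance $C/\delta$ of the data records a difference of at least $e^{-C/\delta^2}$. Both powers of $\delta$ are optimal in dimension at least 16. Without compact support, the answer depends on the geometry of the bins. Nested covariances separate all distributions. In every dimension $d\ge2$, however, there are smooth fields, arbitrarily close to isotropic, under which two different densities have identical histograms. The associated kernels are universal on every compact set but are not characteristic.

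## 1 Introduction

We study whether a two-sample statistic built from location-dependent bins can miss a difference between two distributions $p$ and $q$ on $\mathbb R^d$ altogether. Cheng, Cloninger and Coifman [1] attach a covariance matrix $\Sigma_r$ to each reference point $r$ and compare the histograms $h_p$ and $h_q$, where

$$h_p(r)=\int a(r,x)\,p(dx),\qquad a(r,x)=\exp\{-\tfrac12(x-r)^T\Sigma_r^{-1}(x-r)\}.\tag{1}$$

Their consistency theorems assume that the two histograms differ [1, Assumption 2]. Finitely many bins cannot guarantee this. The natural question is whether a bin at every point of $\mathbb R^d$ does. For constant $\Sigma_r$, the Fourier transform gives a positive answer. For variable $\Sigma_r$, the histogram is not a convolution and need not be analytic.

The paper makes three contributions. First, we prove that every continuous, uniformly elliptic field separates compactly supported distributions, with bounds whose exponents are sharp in high dimension. This removes the assumption from the compactly supported setting of [1] when the reference measure has full support. Second, we show that changing only the size of the bins never loses information, while an arbitrarily small change of their shape can. Third, we apply the results to local PCA, where the placement of the reference points matters.

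Section 2 gives the definitions and Section 3 the main theorems. Section 4 treats estimated fields, and Section 5 lists what remains open. Proofs are in the appendices.

### 1.1 Main Idea

Fix $x^*,\theta\in\mathbb R^d$. By Brouwer's theorem, some reference point satisfies $r=x^*+\Sigma_r\theta$. At this point,

$$a(r,x)=e^{-\theta\cdot x^*-\theta^T\Sigma_r\theta/2}\;e^{\theta\cdot x}\;e^{-\frac12(x-x^*)^T\Sigma_r^{-1}(x-x^*)}.\tag{2}$$

If the tilted measure $e^{\theta\cdot x}(p-q)(dx)$ acts like a nonzero point mass at $x^*$, the last factor is immaterial and $h_p(r)\ne h_q(r)$. The difficulty is that $p-q$ may change sign infinitely often near the edge of its support. We show that a suitable tilt nevertheless exists, and we bound its size.

For the counterexamples, note that a bin damps a wave of frequency $\xi$ by $e^{-\xi^T\Sigma_r\xi/2}$. At high frequency, a small change of $\Sigma_r$ reweights waves of different directions by large factors. We arrange the waves so that weights which cancel them exactly can be chosen smoothly in $r$.

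### 1.2 Related Work

The statistic of [1] is a maximum mean discrepancy (MMD) [2]. A kernel is *characteristic* if its MMD separates all probability measures. Translation-invariant characteristic kernels are classified in [3]. Relations with universality are developed in [4, 5], and for unbounded kernels in [6]. For the kernel considered here, these general criteria reduce to the injectivity of (1), which is the question at hand.

Tests at random locations [7] rely on analyticity of the mean embedding. The manifold analysis in [8] uses one isotropic bandwidth. The nonstationary kernels of [9] attach the covariance to the data point instead of the reference point, which gives a different operator. The nearest injectivity results we know are those of Webber and Quinto [10] for integrals over spheres whose radius varies with the center. Their microlocal analysis uses a bound on the gradient of the radius. Our transform is infinitely smoothing for smooth fields, and we assume no modulus of continuity.

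Several tools are classical. Lemma A.1 is in the spirit of the Plancherel–Pólya theory of growth of Fourier–Laplace transforms [11, Ch. 16]. The proof of Theorem 3.4 is the parabolic maximum principle in the form of a barrier stopping time, as in [12]. Moment matching by Chebyshev polynomials, used for Theorem 3.3, is standard in lower bounds for mixtures.

## 2 MMD Statistic and Invisible Pairs

For a probability measure $\mu_R$ of reference points, the population statistic of [1] and its kernel are

$$T(p,q)=\int(h_p-h_q)^2\,d\mu_R,\qquad k(x,y)=\int a(r,x)a(r,y)\,d\mu_R(r).$$

**Assumption 1.** The map $r\mapsto\Sigma_r$ is continuous on $\mathbb R^d$, and $\sigma_-^2I\preceq\Sigma_r\preceq\sigma_+^2I$ for constants $0<\sigma_-\le\sigma_+$.

We define $h_\nu$ by (1) for every finite signed measure $\nu$. A pair $p\ne q$ is *invisible* if $h_p=h_q$ on all of $\mathbb R^d$. An invisible pair has $T=0$ for every $\mu_R$. Conversely, if $\mu_R$ has full support, every pair $p\neq q$ with $T=0$ is invisible, since $h_{p-q}$ is continuous.

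We write $B_\ell$ for the closed ball of radius $\ell$ about the origin, $W_1$ for the 1-Wasserstein distance, $\|\nu\|$ for total variation, $\phi_\Gamma$ for the $N(0,\Gamma)$ density, and $Z$ for a standard Gaussian vector.

## 3 Analysis of Separation

### 3.1 Light tails

**Theorem 3.1.** *Under Assumption 1:*

*(1) If $\nu\ne0$ and $\int\exp(e^{|x|^4})\,|\nu|(dx)<\infty$, then $h_\nu\not\equiv0$.*

*(2) If $p\ne q$ are supported in $B_D$ and $\delta=W_1(p,q)$, then*

$$\max_{|r|\le C/\delta}|h_p(r)-h_q(r)|\ge e^{-C/\delta^2},\qquad C=C(d,D,\sigma_-,\sigma_+).$$

Suppose $\mu_R$ has full support. Then $\iint k\,d\nu\,d\nu>0$ for every compactly supported $\nu\neq0$. By Hahn–Banach, $k$ is universal on every compact set $\Omega$, meaning that its RKHS is dense in $C(\Omega)$. Separation also holds after a common $N(0,\Gamma)$ noise is added to compactly supported data, since this amounts to replacing $\Sigma_r$ by $\Sigma_r+\Gamma$.

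**Remark 3.2.** Continuity cannot be replaced by measurability. In $\mathbb R^2$, let $p$ and $q$ be uniform on $\{\pm e_1\}$ and $\{\pm e_2\}$. With $\Lambda=\Sigma_r^{-1}$, the sign of $h_p(r)-h_q(r)$ is that of

$$e^{-\Lambda_{11}/2}\cosh(\Lambda r)_1-e^{-\Lambda_{22}/2}\cosh(\Lambda r)_2 .$$

For each unit vector $e$, some $\Lambda\succ0$ has $|(\Lambda e)_1|>|(\Lambda e)_2|$. By compactness, one of finitely many matrices makes the sign positive at each large $r$. A small multiple of $\operatorname{diag}(1,2)$ does so at the remaining $r$. Exchanging the coordinates gives the negative sign. Taking the first zero on a segment between two such matrices yields a measurable, uniformly elliptic field with $h_p\equiv h_q$.

### 3.2 Sharpness

**Theorem 3.3.** *Let $d\ge16$ and $0<\epsilon\le\frac12$. There are $c,C>0$ such that each of the following holds for some smooth field with $\sup_r\|\Sigma_r-I\|\le\epsilon$.*

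*(1) There is an invisible pair of smooth densities bounded by $C\exp(-e^{c|x|})$.*

*(2) Given $\ell\ge3$, on which the field may depend, there are smooth densities $p,q$ supported in $B_2$ with*

$$W_1(p,q)\ge c/\ell,\qquad h_p=h_q\ \text{ on }B_\ell,\qquad\sup_r|h_p-h_q|\le e^{-(\ell-2)^2/4}.$$

In these dimensions, both powers of $\delta$ in Theorem 3.1 are therefore optimal. The tail decay needed for separation is doubly exponential, so Gaussian tails do not suffice.

### 3.3 Nested covariances

Call a field *nested* if any two of its values are comparable in the order $\preceq$. Examples are all fields $\Sigma_r=\sigma(r)^2\Sigma_0$ and all fields in dimension one. Let $\bar h_\nu(r)=(\phi_{\Sigma_r}*\nu)(r)$, a positive multiple of $h_\nu(r)$.

**Theorem 3.4.** *Let a nested field satisfy Assumption 1, with infimum $\Sigma_-$ and supremum $\Sigma_+$. There is a locally finite measure $\mu_*$, depending only on the field, such that every finite signed measure $\nu$ satisfies*

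$$\|\phi_{\Sigma_+}*\nu\|_{L^2}^2\le\int\bar h_\nu^2\,d\mu_*\le\|\phi_{\Sigma_-}*\nu\|_{L^2}^2 .$$

*In particular, there is no invisible pair.*

With suitable reference weights, the statistic thus lies between two Gaussian MMDs, however rapidly the bandwidth varies.

### 3.4 Invisible alternatives

When the shape may vary, this conclusion already fails in the plane, and for a large class of null densities.

**Theorem 3.5.** *Let $d\ge2$ and $0<\epsilon\le\frac12$. There are $\gamma\in(0,\frac14]$ and a nonzero trigonometric polynomial $M$, of mean zero and with $|M|\le\frac14$, with the following property. Let $p$ be any positive density with $\log p$ Lipschitz, and let $g$ be measurable with $|g|\le\gamma$ and $\int gp=0$. Put*

$$q_\sigma(x)=p(x)\big(1+g(x)+M(x/\sigma)-\kappa_\sigma\big),\qquad\kappa_\sigma=\int M(x/\sigma)p(x)\,dx .$$

*For all small $\sigma>0$, the pair $(p,q_\sigma)$ is invisible for a smooth field with $\sup_r\|\sigma^{-2}\Sigma_r-I\|\le\epsilon$.*

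As $\sigma\to0$, the density $q_\sigma$ converges weakly to $(1+g)p$. For $g\neq0$, the hidden difference is therefore macroscopic, although the bins are arbitrarily small and almost round.

## 4 Practical Considerations

### 4.1 Permutation test with an estimated field

Take independent samples of sizes $n_1,n_2$ from $p,q$, and let $n=n_1+n_2$. Let $\hat\Sigma$ be a positive definite field computed symmetrically from the pooled sample. Draw $n_R$ reference points from $\mu_R$, independently of each other and of the data. Let $T_n$ be the average, over these points, of the squared difference of the two empirical histograms.

**Corollary 4.1.** *Let $p\ne q$ be compactly supported and let $\mu_R$ have full support. Suppose $\hat\Sigma_r\to\Sigma_r$ in probability for each $r$, where $\Sigma$ satisfies Assumption 1. Then the power of the level-$\alpha$ permutation test based on $T_n$ tends to one as $n_1,n_2,n_R\to\infty$.*

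*If $p,q$ have densities and $n_1/n$ converges, the hypothesis on $\hat\Sigma$ holds for any fixed positive multiple of the centered covariance of the $\lceil\kappa n\rceil$ nearest neighbors of $r$, where $0<\kappa<1$.*

### 4.2 Reference points on the data

In [1, Section 1.1], the reference points are subsampled from the data, and $\Sigma_r$ is the second moment about $r$ of its nearest neighbors. With the scale parameter $\tilde\sigma$ of [1], the population version is

$$\Sigma_r=\tilde\sigma^2\,\mathbb E\big[(X-r)(X-r)^T\,\big|\,X\in N_\kappa(r)\big],\qquad X\sim\tfrac12(p+q),\tag{3}$$

where $N_\kappa(r)$ is the ball about $r$ of probability $\kappa$. On curved data, this construction can miss a whole frequency.

**Proposition 4.2.** *Fix $\tilde\sigma>0$. Let $p,q$ have densities $(1\pm\cos j\varphi)/2\pi$ on the unit circle. For every large $j$, there is $\kappa\asymp1/j$ for which the field (3) gives $h_p=h_q$ on the entire circle.*

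Any constant isotropic bandwidth separates this pair using the same reference points, because $e^{\cos\varphi/\sigma^2}$ has positive Fourier coefficients.

## 5 Discussion and Remarks

Continuity and uniform ellipticity are enough to separate compactly supported distributions. Nestedness extends this to all distributions, whereas smoothness and near-isotropy do not. We end with three limitations.

**Distant reference points.** Theorem 3.1 uses bins far from the data, where the signal is very small. It guarantees consistency but not practical power. Theorem 3.3 shows that this cannot be avoided in general.

**Low dimensions and tails.** Sharpness is proved only for $d\ge16$. Even there, the critical exponent $s$ for tails $\exp(-e^{|x|^s})$ is only located in $[1,4]$.

**Restricted shapes.** Theorem 3.5 varies all three entries of a $2\times2$ block. We do not know whether diagonal fields in the plane admit invisible pairs.

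## A Proofs in Section 3

### A.1 Proof of Theorem 3.1

For $z=x+iy\in\mathbb C^d$, write $z\cdot z=\sum z_j^2$.

**Lemma A.1 (Tilting lemma).** *Let $0<\eta<\frac12$ and $b,L\ge1$. Set $A=12b/\eta$, $J=\lceil16b^3/\eta^3\rceil$ and $L^*=A^JL$. Let $F$ be entire on $\mathbb C^d$, and suppose that $v=\log|F|$ satisfies*

*(a) $v(x+iy)\le b|x|\max\{1,|x|/L^*\}$ everywhere;*

*(b) $v(x+iy)\ge|x|>0$ at some point with $|x+iy|\le L$.*

*Then there are $\alpha\in(0,\eta]$ and $\theta\in\mathbb R^d$, with $|\theta|\le L^*$, $\alpha|\theta|\le2b$ and $|F(\theta)|\ge1$, such that*

$$G(z)=\frac{F(\theta+z)}{F(\theta)}e^{-\alpha\theta\cdot z-\alpha z\cdot z/2}\quad\text{satisfies}\quad|G(x+iy)|\le e^{3\eta|y|+\eta|y|^2}.\tag{4}$$

*Proof.* The function $\rho(\ell)=\sup\{v(z)/|x|:|z|\le\ell,\ x\ne0\}$ is nondecreasing, with values in $[1,b]$ on $[L,L^*]$. Put $\gamma=\eta^3/(16b^2)$. Since $J\gamma\ge b$, some $\ell=A^jL$ with $0\le j<J$ satisfies

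$$\rho:=\rho(A\ell)<\rho(\ell)+\gamma .$$

Let $\alpha=\eta/(4\ell)$, so that $A\ell=3b/\alpha\le L^*$. Define

$$N(s)=\sup_{|y|\le s}\log\big|F(z)e^{-\alpha z\cdot z/2}\big|=\sup_{|y|\le s}\Big(v(z)-\frac\alpha2|x|^2+\frac\alpha2|y|^2\Big),$$

where the supremum also runs over all $x$.

*Upper bound.* By (a), $v\le\max\{b|x|,\alpha|x|^2/3\}$. Hence $v-\alpha|x|^2/2$ is at most $b^2/2\alpha$, is nonpositive for $|x|\ge2b/\alpha$, and tends to $-\infty$ as $|x|\to\infty$. If $|x|\le2b/\alpha$ and $|y|\le b/\alpha$, then $v\le\rho|x|$, so this quantity is at most $\rho^2/2\alpha$. If $|y|\ge b/\alpha$, then $b^2/2\alpha\le\alpha|y|^2/2$. Therefore

$$N(s)\le\rho^2/2\alpha+\alpha s^2.\tag{5}$$

By the three-lines theorem, the supremum over $x$ is convex in $y$. So $N$ is convex and nondecreasing.

*Lower bound.* Choose $z_0=x_0+iy_0$ with $|z_0|\le\ell$, $x_0\ne0$ and $v(z_0)\ge(\rho-\gamma)|x_0|$. Let $t=\rho/\alpha\in[4\ell,b/\alpha]$. The subharmonic function

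$$u(\zeta)=v(iy_0+\zeta x_0/|x_0|)-\rho\operatorname{Re}\zeta$$

is nonpositive on the half-disc $\{|\zeta|\le t,\ \operatorname{Re}\zeta\ge0\}$, and $u(|x_0|)\ge-\gamma|x_0|$.

In the unit half-disc, harmonic measure from $a\in(0,\frac14]$ has density

$$\frac{2a(1-a^2)\cos\varphi}{\pi|e^{2i\varphi}-a^2|^2}\ge\frac a2\qquad(|\varphi|\le\tfrac14)$$

on the semicircle. The arc $\{te^{i\varphi}:|\varphi|\le\ell/t\}$ thus has harmonic measure at least $|x_0|\ell/t^2$ from $|x_0|$. It therefore contains a point $\zeta$ with $u(\zeta)\ge-\gamma t^2/\ell\ge-\eta\ell$. Since $|\zeta-t|\le\ell$, the corresponding point of $\mathbb C^d$ has $|y|\le2\ell$, and

$$N(2\ell)\ge\rho^2/2\alpha-\alpha\ell^2/2-\eta\ell\ge\rho^2/2\alpha-2\eta\ell.\tag{6}$$

*Conclusion.* For $s\ge4\ell$, we have $2N(2\ell)\le N(0)+N(s)$. By (5) and (6),

$$N(s)-N(0)\le2\big(N(s)-N(2\ell)\big)\le2\alpha s^2+4\eta\ell\le3\alpha s^2\le\eta s^2 .$$

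The bound $3\alpha s^2$ at $s=4\ell$, together with convexity, gives $N(s)-N(0)\le3\eta s$ for $s\le4\ell$. In particular, $N(0)\ge2\ell/\eta-8\eta\ell>0$.

Let $\theta\in\mathbb R^d$ attain $N(0)$. Then $|F(\theta)|\ge1$, $|\theta|\le2b/\alpha\le L^*$, and $\log|G(z)|\le N(|y|)-N(0)$. ∎

*Proof of Theorem 3.1.* Let $\omega_\eta(s)$ be the supremum of $|G(iw)e^{-\alpha|w|^2/2}-1|$ over $w\in B_s$, $0<\alpha\le\eta$, and all entire $G$ with $G(0)=1$ that obey the bound in (4). By the theorems of Montel and Liouville, $\omega_\eta(s)\to0$ as $\eta\to0$. Also $\omega_\eta(s)\le1+e^{3\eta s+\eta s^2}$. By dominated convergence, we can fix $\eta=\eta(d,\sigma_-)$ with $\mathbb E\,\omega_\eta(|Z|/\sigma_-)\le\frac12$.

Suppose that $F(z)=\int e^{z\cdot x}\nu(dx)$ satisfies (a) and (b), and put $x^*=\alpha\theta$. The continuous map $r\mapsto x^*+\Sigma_r\theta$ sends the ball of radius $\sigma_+^2|\theta|$ about $x^*$ into itself, so it has a fixed point $r$. With $w=\Sigma_r^{-1/2}Z$, the last factor in (2) equals $\mathbb E\,e^{iw\cdot(x-x^*)}$. Hence

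$$h_\nu(r)=e^{-\theta\cdot x^*-\theta^T\Sigma_r\theta/2}\,F(\theta)\,\mathbb E\big[G(iw)e^{-\alpha|w|^2/2}\big],$$

and so

$$|r|\le2b+\sigma_+^2L^*,\qquad|h_\nu(r)|\ge\tfrac12\exp\{-2bL^*-(\sigma_+L^*)^2/2\}.\tag{7}$$

It remains to verify (a) and (b). We may translate $\nu$ and the field together. Translation by $a$ adds $a\cdot x$ to $v(x+iy)$.

(1) Normalize $\|\nu\|=1$. Choose $z_0$ with $F(z_0)\ne0$ and $x_0\ne0$. Translating by a large multiple of $x_0$ gives (b) with $L=1+|z_0|$. After the translation, $\int\exp(e^{|x|^4/2})\,d|\nu|<\infty$.

The function $\psi(t)=\log\int e^{t|x|}d|\nu|$ is convex and vanishes at $0$. For $t\ge1$, we have $t|x|\le Ct\log^{1/4}(e+t)+e^{|x|^4/2}$. Consequently

$$\psi(t)\le C't\log^{1/4}(e+t)\qquad(t\ge0).$$

Since $\log L^*=O(b^3\log b)$, we have $C'\log^{1/4}(e+L^*)\le b$ for large $b$. Now (a) follows from $v(z)\le\psi(|x|)$, because $t^{-1}\log^{1/4}(e+t)$ is decreasing.

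(2) Let $\nu=(p-q)/2$, so that $v\le D|x|$. Take a 1-Lipschitz $f$ with $f(0)=0$ and $\int f\,d\nu=\delta/2$. Clipping $f$ at $\pm(2D-|x|)_+$ makes it compactly supported without changing it on $B_D$.

Convolve $f$ with a probability density whose spectrum lies in $B_{C/\delta}$ and whose first absolute moment is at most $\delta/4$. Fourier inversion gives

$$\delta/4\le C\delta^{-d}\max_{|\xi|\le C/\delta}|F(i\xi)|.$$

Thus, with $L=C'/\delta\ge1$, there is $|\xi|\le L/3$ such that $v(i\xi)\ge-L$.

Apply the sub-mean inequality on the circle $i\xi+\frac23Le^{i\varphi}e_1$, where $v\le DL$. It yields a point with $|\varphi|\le\pi/3$ and $v\ge-(3+2D)L$. The real part of this point is $x_1e_1$ with $x_1\ge L/3$. Translating by $(10+6D)e_1$ therefore gives (b), while (a) holds with $b=10+7D$. Then $L^*\le C''/\delta$, and (7) proves the claim since $\delta\le2D$. ∎

### A.2 Proof of Theorem 3.4

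Let $t(r)=\operatorname{tr}\Sigma_r$. Nestedness gives $\|\Sigma_r-\Sigma_{r'}\|\le|t(r)-t(r')|$. So $\Sigma_r=\Gamma(t(r))$, where $\Gamma$ is Lipschitz and nondecreasing on the closure $[t_-,t_+]$ of the range of $t$, and $\Gamma(t_\pm)=\Sigma_\pm$.

Let $W_s$, $0\le s\le t_+-t_-$, be the continuous centered Gaussian process with independent increments and covariance $\Sigma_+-\Gamma(t_+-s)$. For each $x$,

$$Y_s=(\phi_{\Gamma(t_+-s)}*\nu)(x+W_s)$$

is a bounded continuous martingale. By the intermediate value theorem, there is a first time $s=\tau_x$ at which $t_+-s=t(x+W_s)$. At that time, $Y_{\tau_x}=\bar h_\nu(x+W_{\tau_x})$. Optional stopping gives

$$Y_0^2\le\mathbb EY_{\tau_x}^2\le\mathbb EY_{t_+-t_-}^2 .$$

Integrating in $x$ proves the inequalities with $\mu_*=\int\Pr(x+W_{\tau_x}\in\cdot\,)\,dx$. The upper bound with $\nu=\delta_0$ shows that $\mu_*$ is locally finite. ∎

### A.3 Proof of Theorem 3.5

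Call a function $H(r,s)$, continuously differentiable in $s\in[-s_0,s_0]$, *stable* if

$$\inf\partial_sH>0,\qquad\sup_rH(r,-s_0)<0<\inf_rH(r,s_0).$$

Stability survives perturbations that are small in $\|H\|_*=\sup(|H|+|\partial_sH|)$. A stable function has a unique zero $s(r)$. If $H$ is a positive multiple of a smooth function, then $s(r)$ is smooth by the implicit function theorem.

For a real trigonometric polynomial $m(y)=\sum_{\xi\in\mathbb Z^k\setminus\{0\}}c_\xi e^{i\xi\cdot y}$ and any symmetric matrix $S$, put

$$P(y,S)=\sum_\xi c_\xi\,e^{i\xi\cdot y-\xi^TS\xi/2}.$$

We call $m$ a *mask* if some smooth periodic $S_0(y)$ satisfies $P(y,S_0(y))=0$ and $\nabla_SP(y,S_0(y))\ne0$ for all $y$. We then set $S_s=S_0+s\nabla_SP(y,S_0)$. For small $s_0$, the function $P(y,S_s(y))$ is stable.

**Lemma A.2.** *There is a mask on $\mathbb R^2$.*

*Proof. Step 1: waves in one direction.* Let $f_k(y_1)=\cos(ky_1+k^2)$. For each $y_1$, the pairs of consecutive phases are equidistributed modulo $2\pi$ by Weyl's theorem. Indeed, every nontrivial integer combination of them is a nonconstant polynomial in $k$ with integer leading coefficient. By compactness, the open sets $\{f_kf_{k+1}<0\}$, $1\le k<n$, cover the circle for some $n$.

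Divide the circle into closed arcs, each inside one of these sets, so that no $f_k$ vanishes at an endpoint. Define

$$u(y_1,t)=\sum_{k=1}^ne^{-\beta k^4/2-k^2t}f_k(y_1).$$

At $t=-\beta\kappa+\tau$, the $k$th weight is proportional to $e^{-\beta(k^2-\kappa)^2/2-k^2\tau}$. For large $\beta$, this has two consequences.

- Take $\kappa$ midway between $k^2$ and $(k+1)^2$. Then a multiple of $u$ is locally $C^1$-close to $e^{-k^2\tau}f_k+e^{-(k+1)^2\tau}f_{k+1}$. So over a neighborhood of each arc, $u(y_1,\cdot)$ has a smooth branch of simple zeros.
- At an endpoint $y_1$, the value $u(y_1,-\beta k^2)$ has the sign of $f_k(y_1)$ for every $k$. By Descartes' rule of signs, all zeros of $u(y_1,\cdot)$ are then simple.

Fix such a $\beta$. At an endpoint, each zero between the two chosen branches continues to a local smooth branch. By inserting short arcs that use these branches, we may assume that the branches $\tau_L,\tau_R$ at every endpoint are equal or consecutive zeros. In the second case, $u$ has a constant nonzero sign $\varsigma$ between them, for $y_1$ near that endpoint.

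*Step 2: joining the branches.* Let $\varphi_\pm(y)=\cos N(y_1\pm y_2)$, with $N$ a large integer. Near each endpoint with $\tau_L\ne\tau_R$, draw the zigzag

$$Ny_1=l\pi+\operatorname{dist}(Ny_2,2\pi\mathbb Z),\qquad l\in\mathbb Z,\quad(-1)^l=-\varsigma .$$

Along it, $\min_\pm\varsigma\varphi_\pm=-1$. Mollify the indicator of the region to its right. This gives a function $\chi$ such that $\min_\pm\varsigma\varphi_\pm<0$ on the closure of $\{0<\chi<1\}$.

Set $\tau=(1-\chi)\tau_L+\chi\tau_R$ near the zigzags, and use the chosen branches elsewhere. Then $\tau$ is smooth on the torus. The function $U(y)=u(y_1,\tau(y))$ has sign $\varsigma$ where $0<\chi<1$, and vanishes elsewhere.

Choose smooth $\psi_\pm\ge0$, positive exactly where $\varsigma\varphi_\pm<0$. Put

$$w^0_\pm=-\frac{U\psi_\pm}{\psi_+\varphi_++\psi_-\varphi_-}$$

near the closure of $\{0<\chi<1\}$, and $w_\pm^0=0$ elsewhere. These weights are smooth and nonnegative. The triple $\omega=(\tau,w_+^0,w_-^0)$ is a zero of

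$$\Phi(y;t,w_+,w_-)=u(y_1,t)+w_+\varphi_+(y)+w_-\varphi_-(y).$$

*Step 3: making the weights positive.* Let $\nabla$ act on $(t,w_+,w_-)$, and evaluate derivatives at $\omega(y)$. If $U(y)=0$, then $\partial_t\Phi\ne0$. If $U(y)\ne0$, then $w^0_+\varphi_+\ne0$ or $w^0_-\varphi_-\ne0$.

In either case $\nabla\Phi\ne0$, and near $y$ there is a smooth vector $X=(X_t,X_+,X_-)$ with $X\cdot\nabla\Phi=0$ and with $X_\pm>0$ wherever $w_\pm^0=0$. To obtain it, set two components equal to one and solve for the component just singled out. A partition of unity gives such an $X$ on the whole torus.

By compactness, $w^0_\pm+\varepsilon X_\pm\ge c\varepsilon$ for small $\varepsilon>0$, while $\Phi(y;\omega+\varepsilon X)=O(\varepsilon^2)$. The implicit function theorem gives a smooth correction of size $O(\varepsilon^2)$ along $\nabla\Phi$. We obtain an exact zero with $w_\pm>0$ and $\nabla\Phi\ne0$.

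Finally, let $m=u(y_1,0)+\varphi_++\varphi_-$. Then $P=\Phi$ under the substitution

$$t=S_{11}/2,\qquad w_\pm=\exp\{-N^2(S_{11}+S_{22}\pm2S_{12})/2\},$$

which is a diffeomorphism from the symmetric matrices onto $\mathbb R\times(0,\infty)^2$. So $m$ is a mask. ∎

*Proof of Theorem 3.5.* Regard the mask as a function on $\mathbb R^d$, and pad $S_s$ with zeros. Choose $\lambda$ with $\lambda^{-2}\sup\|S_s\|\le\epsilon$. Let $M(y)=c_1P(\lambda y,-\lambda^2I)$, where $c_1>0$ makes $|M|\le\frac14$. With $\Gamma=I+\lambda^{-2}S_s(\lambda r/\sigma)$,

$$\frac1{c_1}\int\phi_\Gamma(z)M(r/\sigma+z)\,dz=P\big(\lambda r/\sigma,S_s(\lambda r/\sigma)\big)=:H_0(r,s).$$

This function is stable, with margins independent of $\sigma$. Now define

$$H(r,s)=\frac1{c_1p(r)}\int\phi_\Gamma(z)\,(q_\sigma-p)(r+\sigma z)\,dz .$$

It is a positive multiple of $h_{q_\sigma}(r)-h_p(r)$ computed with covariance $\sigma^2\Gamma$, and the latter is smooth in $(r,s)$.

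If $L$ is the Lipschitz constant of $\log p$, then $|p(r+\sigma z)/p(r)-1|\le e^{L\sigma|z|}-1$. Moreover, $\phi_\Gamma+|\partial_s\phi_\Gamma|\le Ce^{-|z|^2/C}$. For $L\sigma\le1$, it follows that

$$\|H-H_0\|_*\le C_{d,\epsilon}\,(L\sigma+\gamma+|\kappa_\sigma|).$$

By the Riemann–Lebesgue lemma, $\kappa_\sigma\to0$. Thus $H$ is stable when $\gamma=\gamma(d,\epsilon)$ and $\sigma$ are small, and its zero $s(r)$ gives the field $\Sigma_r=\sigma^2\Gamma$.

The same lemma shows that $\int(q_\sigma-p)M(x/\sigma)\,dx$ tends to the mean of $M^2$. Hence $q_\sigma\ne p$ for small $\sigma$. ∎

### A.4 Proof of Theorem 3.3

It suffices to take $d=16$. In higher dimensions, multiply both densities by a narrow bump in the remaining coordinates and use the field $\Sigma_r\oplus I$. We will construct a precision field $\Lambda$ that oscillates rapidly while $\Lambda r-r$ stays small.

*Step 1: a mask on $\mathbb R^8$.* Use coordinates $y_1,\dots,y_4,y'_1,\dots,y'_4$, put $y_0=y_0'=0$, and let

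$$m=\sum_{0\le i<j\le4}\big[\cos(y_i-y_j)-\cos(y_i'-y_j')\big].$$

Denote its twenty signed terms by $f_1,\dots,f_{20}$. Among five points on a circle, two are within angle $2\pi/5<\pi/2$. So at every point, some $f_j$ is positive and another is negative. The function $\beta\mapsto\sum f_je^{\beta f_j}$ therefore has a unique zero, which is simple and depends smoothly on the point.

For block-diagonal $S$, the twenty numbers $\xi^TS\xi$ are independent linear coordinates. Hence the weights $e^{\beta f_j}$ are realized by a smooth $S_0$, and $m$ is a mask.

Let $Q\succ0$ consist of two $4\times4$ blocks with diagonal entries $1$ and off-diagonal entries $\frac12$. Then $\xi^TQ\xi=1$ for all frequencies of $m$, so

$$P(y,S-\gamma Q)=e^{\gamma/2}P(y,S).\tag{8}$$

*Step 2: the field.* Write $r=(r^1,r^2)\in\mathbb R^8\times\mathbb R^8$. For large $\lambda$ and $i=1,2$, set

$$\gamma_i=\frac{(r^i)^TS_s(\lambda r^i)\,r^i}{1+(r^i)^TQr^i},\qquad D_i=S_s(\lambda r^i)-\gamma_iQ .$$

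These are affine in $s$ and bounded independently of $r$ and $\lambda$. Also $(r^i)^TD_ir^i=\gamma_i$. By (8), after decreasing $s_0$, the functions $P(\lambda r^i,D_i)$ are stable with margins independent of $\lambda$.

Define

$$S^{(1)}=\begin{pmatrix}D_1&Y\\Y^T&0\end{pmatrix},\quad Y=-\frac{D_1r^1(r^2)^T}{1+|r^2|^2},\quad\text{so that}\quad S^{(1)}r=\frac{(D_1r^1,\,-\gamma_1r^2)}{1+|r^2|^2}.$$

Let $\chi_1(r)\in[0,1]$ be smooth, equal to $1$ for $|r^1|\le3|r^2|+K$ and to $0$ for $|r^1|\ge3|r^2|+K+1$. Define $S^{(2)}$ and $\chi_2$ by exchanging the blocks. Put

$$S=\chi_1S^{(1)}+\chi_2S^{(2)},\qquad E=-\lambda^{-2}S,\qquad\Lambda(r,s)=I+E .$$

The diagonal blocks of $S$ are $\chi_iD_i$. The quantities $S$, $Sr$ and their $s$-derivatives are bounded in terms of $K$ alone. In particular, $\|\Lambda^{-1}-I\|\le\epsilon$ for large $\lambda$.

*Step 3: point masses at complex locations.* Let $\zeta=e+i\lambda\xi$, where $\xi$ runs over the frequencies of $m$ in either block and $e$ over the sixteen signed coordinate vectors of the other block. For entire $f$, define

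$$\mathcal Lf=\sum_\zeta c_\xi\,e^{\zeta\cdot\zeta/2}f(\zeta),\qquad f_{\theta,\Lambda}(x)=e^{\theta\cdot x-x^T\Lambda x/2}.$$

The terms of $\mathcal L$ occur in conjugate pairs. We have $\mathcal L1=0$, because $\zeta\cdot\zeta=1-\lambda^2|\xi|^2$ and the two halves of $m$ cancel.

Let $A_i(r)=\sum_e\exp(e\cdot r)$, summed over the block other than $i$, and let $A=A_1+A_2\ge1$. In $\mathcal Lf_{\Lambda r,\Lambda}$, the coefficient $c_\xi$ multiplies the exponential of

$$\zeta\cdot r+\zeta\cdot Er-\tfrac12\zeta^TE\zeta=e\cdot r+i\lambda\xi\cdot r-\tfrac12\xi^TS\xi+O_K(1/\lambda).$$

Therefore, in the norm $\|\cdot\|_*$,

$$H_0(r,s):=\frac{\mathcal Lf_{\Lambda r,\Lambda}}{A(r)}=\sum_{i=1}^2\frac{A_i}{A}\,P(\lambda r^i,\chi_iD_i)+O_K(1/\lambda).$$

Where $\chi_1\ne1$, we have $|r^1|_\infty\ge|r^2|+K/3$, so $A_1/A\le16e^{-K/3}$. The same holds for the second block. Removing the cutoffs thus changes the sum by $O(e^{-K/3})$ and leaves a convex combination of stable functions. Fix $K$ large and then $\lambda$ large. Then $H_0$ is stable on $\mathbb R^{16}$.

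*Step 4: proof of (1).* Let $V(x)=\beta\sum_j\cosh(x_j/\lambda)$, with $\beta$ large, and define the real smooth function

$$\nu(x)=\sum_\zeta c_\xi\,e^{\zeta\cdot\zeta/2}e^{-V(x-\zeta)} .$$

Since $|\operatorname{Im}\zeta_j|\le\lambda$ and $\cos1>\frac12$, we have $|\nu|\le\nu_0:=C\exp(-e^{c\sqrt{1+|x|^2}})$ for suitable constants. Shifting contours gives

$$\int f\nu\,dx=\int\mathcal L[f(x+\cdot)]\,e^{-V(x)}dx$$

for constant or Gaussian $f$. In particular, $\int\nu=0$.

Let $x^*(r)$ minimize $V(x)+|r-x|^2/2$. It is smooth in $r$. Put $\tilde r=r-x^*$, and use the precision $\Lambda(\tilde r,s)$ at the reference point $r$. Substituting $x=x^*+w$ shows that $h_\nu(r)$ is a positive multiple of

$$H(r,s)=\int e^{w\cdot E\tilde r-w^TEw/2}\,\frac{\mathcal Lf_{\Lambda(\tilde r-w),\Lambda}}{A(\tilde r)}\,\pi_r(dw),$$

where $\pi_r$ is the probability measure proportional to $e^{-V(x^*+w)-|\tilde r-w|^2/2}dw$.

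At $w=0$, the integrand equals $H_0(\tilde r,s)$. Because $E$, $E\tilde r$ and their $s$-derivatives are bounded, the integrand and its $s$-derivative differ from their values at $0$ by at most $C|w|e^{C|w|^2}$. This bound is uniform in $r$, $s$ and $\beta$.

The potential of $\pi_r$ has its minimum at $0$ and Hessian at least $\beta\lambda^{-2}I$. Comparing densities along rays shows that $|w|$ is stochastically dominated by $\lambda|Z|/\sqrt\beta$. Hence $H$ is stable for large $\beta$. So $\nu\ne0$, and the zero of $H$ gives a smooth field with $h_\nu\equiv0$. Normalizing $\nu_0+\nu$ and $\nu_0$ gives $p$ and $q$.

*Step 5: proof of (2).* Use Lagrange interpolation at $n+1$ equispaced nodes in each coordinate of $[-\frac14,\frac14]^{16}\subset B_1$. At the finitely many points $\zeta$, each one-dimensional basis polynomial is bounded by $(Cn)^n/(j!(n-j)!)\le(2eC)^n$. We obtain a real measure $\nu_n$ on $B_1$ that agrees with $\mathcal L$ on polynomials of degree at most $n$. For some $C_1\ge2$, both $\nu_n$ and $\nu_n-\mathcal L$ have total variation at most $C_1^n$.

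Let $\mu_n$ be the image of $\pi^{-1}\cos((n+1)\varphi)\,d\varphi$, $0\le\varphi\le\pi$, under $\varphi\mapsto e_1\cos\varphi$. It annihilates the same polynomials, has $\|\mu_n\|\le1$, and satisfies

$$\sup_{\operatorname{Lip}f\le1}\int f\,d\mu_n=\frac1{\pi(n+1)}\int_0^\pi|\sin(n+1)\varphi|\sin\varphi\,d\varphi\ge\frac1{4(n+1)} .$$

Put $\nu=\nu_n+(2C_1)^n\mu_n$, which has mass zero. Let $f$ be $f_{\Lambda r,\Lambda}$ or its $s$-derivative, with $|r|\le\ell+1$. Fix a complex ball containing $B_1$ and all $\zeta$. On this ball, Cauchy's estimate bounds the degree-$n$ Taylor remainder of $f$ by $(4C_1)^{-n}e^{C\ell}$. Thus

$$\Big|\int f\,d\nu-\mathcal Lf\Big|\le2^{1-n}e^{C\ell}.$$

Take $n=\lceil C_2\ell\rceil$ with $C_2$ large. Then $A(r)^{-1}\int f_{\Lambda r,\Lambda}\,d\nu$, a positive multiple of $h_\nu(r)$, is stable on $B_{\ell+1}$.

The measure $(2C_1)^{-n}\nu$ has total variation at most $2$. Its normalized positive and negative parts $p,q$ therefore satisfy

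$$W_1(p,q)\ge\frac1{4(n+1)}-2^{-n}\ge\frac{2c}{\ell}.$$

Convolve both with a sufficiently narrow smooth bump. This keeps their supports in $B_2$, keeps $W_1\ge c/\ell$, and preserves stability on the compact ball. Multiply the resulting zero $s(r)$ by a smooth cutoff equal to one on $B_\ell$ and supported inside $B_{\ell+1}$. This defines the field on $\mathbb R^{16}$ and gives $h_p=h_q$ on $B_\ell$. Outside $B_\ell$, both histograms lie in $[0,e^{-(\ell-2)^2/4}]$. ∎

## B Proofs in Section 4

*Proof of Corollary 4.1.* For each $r$, the estimated bin converges to $a(r,\cdot)$ uniformly, in probability. By the law of large numbers, the difference of the empirical histograms at $r$ tends to $h_p(r)-h_q(r)$. All terms are bounded by one. Dominated convergence and the law of large numbers for the reference points give $T_n\to T(p,q)$ in probability. This limit is positive by Theorem 3.1.

Given the pooled sample and the reference points, a random relabeling gives $T_n$ mean at most $1/n_1+1/n_2$. By Markov's inequality, the permutation threshold is at most $(1/n_1+1/n_2)/\alpha$, which tends to zero.

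For the second statement, let $\bar p$ be the limiting pooled law, and let $\bar p_r$ be its conditioning on a ball about $r$ of mass $\kappa$. The empirical and population balls are concentric, so the empirical mass of their symmetric difference tends to zero. The empirical covariance therefore converges to $\operatorname{Cov}(\bar p_r)$.

By absolute continuity, thin annuli have small mass, so $r\mapsto\bar p_r$ is continuous in total variation. Compact support bounds $\operatorname{Cov}(\bar p_r)$ above. All sufficiently thin slabs have $\bar p$-mass at most $\kappa/2$, which bounds it below uniformly in $r$. ∎

*Proof of Proposition 4.2.* The pooled law is uniform, so the neighborhoods are arcs of half-width $w=\pi\kappa$. With $U$ uniform on $[-w,w]$, the affinity at angular distance $\varphi$ is

$$a_w(\varphi)=\exp\Big\{-\frac1{2\tilde\sigma^2}\Big(\frac{\sin^2\varphi}{\mathbb E\sin^2U}+\frac{(1-\cos\varphi)^2}{\mathbb E(1-\cos U)^2}\Big)\Big\}.$$

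At angle $\varphi_0$, the difference $h_p-h_q$ equals $\pi^{-1}I_j(w)\cos j\varphi_0$, where $I_j(w)=\int_{-\pi}^\pi a_w(\varphi)\cos j\varphi\,d\varphi$.

As $w\to0$,

$$a_w(wu)\to a_0(u)=\exp\{-(3u^2+5u^4)/2\tilde\sigma^2\},$$

and $a_w(wu)\le e^{-cu^4}$ for $|u|\le\pi/w$. Hence $(j/\omega)I_j(\omega/j)\to\hat a_0(\omega)$ for each $\omega>0$.

Marcinkiewicz's theorem [13] says that the exponential of a polynomial of degree greater than two is not a characteristic function. So $\hat a_0(\omega_1)<0$ for some $\omega_1>0$, whereas $\hat a_0(\omega_0)>0$ for small $\omega_0>0$. For large $j$, the continuous function $I_j$ therefore vanishes at some $w\in[\omega_0/j,\omega_1/j]$. ∎
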